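# Nominals in Place of Ghosts: Complete Proofs for Time-Triggered Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proof language Kaisar for differential dynamic logic (dL) has two kinds of auxiliary state. Nominal terms recall past values, and differential ghosts follow invented differential equations. We prove that in time-triggered systems the first kind can replace the second.

Consider a polynomial differential equation with a bounded semialgebraic precondition and a bounded time horizon, within which no solution from the closure of the precondition blows up. Suppose that the evolution domain cannot be left and re-entered in arbitrarily short time. Then every safety property that has a semialgebraic invariant has a proof with one named state, three differential cuts and no ghosts. The cuts use division. This covers everything that Kaisar's invariant rules prove with ghosts. One rule for slicing time removes the boundedness and blow-up assumptions.

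The same proofs reach beyond invariants. In the bounded setting, with the sampling period as the only domain constraint, a property whose violations last some minimum time is provable as soon as it is true for a slightly longer period. No margin in space is needed. For a fixed number of rounds of a deterministic piecewise polynomial controller, with a bounded precondition and no blow-up, nominals decide any first-order postcondition for all but an arbitrarily small fraction of timings, uniformly in the initial state.

## 1 Introduction

A safety-critical cyber-physical system typically runs a controller at regular intervals while a physical plant evolves in between. Differential dynamic logic (dL) [16] models this as a control-plant loop. Provers such as KeYmaera X [10] reduce safety of the loop to an obligation about an ordinary differential equation (ODE): from every state that the controller permits, the plant maintains the loop invariant for one sampling period. The ODE rarely has a usable solution, so this obligation needs invention.

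Bohrer and Platzer's language Kaisar [4] offers two kinds of auxiliary state for it. A *nominal term* $\mathit{loop}(\theta)$ is the value that $\theta$ had in an earlier state named $\mathit{loop}$. A *differential ghost* is a new variable with a differential equation of the author's choosing. Their running example, a skydiver, uses a nominal for one control decision and a ghost for the other.

Nominals are introduced as a convenience, whereas ghosts appear indispensable. Ghosts strictly increase the power of differential induction and differential cuts [17]. Platzer and Tan's complete axiomatization of invariants [20] uses them together with axioms for existence, uniqueness and real induction. Kaisar's own completeness theorem is relative to a sequent calculus. It does not say which true obligations the invariant rules can discharge, or how much nominals contribute.

We answer these questions for *bounded steps*. Such a step has a polynomial ODE, a bounded precondition and a bounded horizon, and no solution from the closure of the precondition blows up within the horizon. Our proofs use Kaisar's term language, including division.

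- **Ghost elimination (Theorem 1).** Suppose that the evolution domain cannot be left and re-entered arbitrarily quickly. A bounded step then has a proof with ghosts if and only if it has a semialgebraic invariant, if and only if it has a proof with nominals, three cuts and no ghosts.
- **Completeness with timing slack (Theorem 2, Corollary 1).** Suppose that the only domain constraint is the period, and that violations of the postcondition last some minimum time. A bounded step is then provable whenever it is true for a slightly longer period. The postcondition need not be invariant or open, and the reachable states may come arbitrarily close to violating it.
- **Unbounded systems (Theorem 3).** With one rule that slices an evolution into short steps, nominals prove every semialgebraic invariant of every polynomial ODE, under the same condition on the domain.
- **Solving for most timings (Theorem 4).** Take finitely many rounds of a deterministic piecewise polynomial controller, with a bounded precondition and a plant that does not blow up. Nominals then decide any first-order postcondition for all but an arbitrarily small fraction of timings. The worst-case probability of a violation under uniformly random timing is therefore computable.

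One idea underlies these results. A Taylor model encloses the state up to a small absolute error, so it cannot decide the sign of a quantity that may be arbitrarily small. Nominals let us make the error proportional to the *initial* size of that quantity and of its Lie derivatives. Such an enclosure gets the sign right at most times. Invariance, or the duration of a violation, then bridges the remaining times.

Section 2 fixes the proof rules and revisits the skydiver. Section 3 constructs the enclosures, and Section 4 shows that they determine signs. Section 5 proves the theorems and gives counterexamples that delimit them. Section 6 discusses related work.

## 2 Background: Differential Dynamic Logic and Kaisar

The state is $x\in\mathbb R^n$, and $f$ is a vector of polynomials with rational coefficients. We write $\phi_s$ for the flow of $x'=f(x)$ and $\dot h$ for the Lie derivative of a term $h$. One coordinate of $x$ is a clock $t$ with $t'=1$. Parameters are coordinates with derivative $0$, and facts about them may be conjoined to the evolution domain. A postcondition can mention initial values by keeping copies of them as parameters.

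We identify formulas of first-order real arithmetic with the semialgebraic sets they define. We use quantifier elimination, decidability and cell decomposition freely [3]. The norm $|\cdot|$ is Euclidean.

**Definition 1 (Steps).** A *step* is a formula
$$P\to[x'=f(x)\ \&\ Q]\,B$$
with first-order $P,Q,B$, where $P$ implies $Q\wedge t=0$. It says that solutions from $P$ satisfy $B$ as long as they stay in $Q$.

The step is *bounded* if there is a rational $T>0$ such that:

- $P$ is bounded;
- $Q$ implies $0\le t\le T$;
- every solution of $x'=f(x)$ from the closure $\overline P$ exists on $[0,T]$.

An *invariant* for the step is a semialgebraic set $S$ with $P\subseteq S\subseteq Q\cap B$, such that every solution segment in $Q$ that starts in $S$ stays in $S$.

The induction step of a control-plant loop with a loop-free discrete controller has this form. There $B$ is the loop invariant and $P$ is its image under the controller.

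**Definition 2 (Quick returns).** A domain $Q$ has *no quick returns* if there is $\sigma>0$ such that every solution segment of duration at most $\sigma$ with both endpoints in $Q$ lies in $Q$.

Any domain that is never re-entered qualifies. Examples are the trivial domain, a time bound, the constraint $v\ge0$ under constant acceleration, and the floor under a falling ball.

The next definition describes Kaisar's invariant rules for an ODE.

**Definition 3 (Invariant proofs).** An *invariant proof* of a step has three parts.

1. It names the initial state, $x_0=\mathit{loop}(x)$. It may also choose real constants $a$. Its context is a first-order formula $\Gamma(x_0,a)$ such that $P(x_0)\to\exists a\,\Gamma$ is valid.
2. It performs finitely many moves of the following two kinds. The *current domain* is the conjunction of $\Gamma$, $Q$ and the earlier cuts.
   - A *ghost* adds a fresh variable $\omega$, an initial value, and an equation $\omega'=\theta_1\omega+\theta_2$. The terms $\theta_i$ do not contain $\omega$ and are continuous on the current domain.
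   - A *cut* is a conjunction of inequalities $h\ge0$ or $h>0$, proved by differential induction. Each inequality holds initially. Each $h$ is continuously differentiable near the current domain and satisfies $\dot h\ge0$ on it.
3. The final domain implies $B$.

A *nominal proof* is an invariant proof without ghosts.

Differential induction may not assume the inequality that it is proving. Equations are pairs of inequalities. Disjunctive cuts would add nothing, because differential induction makes each of their atoms monotone, and one can cut in $h\ge\mathit{loop}(h)$ instead. The premises of our proofs are formulas of real arithmetic, so these proofs can be checked and enumerated.

The following observation is standard.

**Lemma 1 (Projection).** A step that has an invariant proof has an invariant.

*Proof.* Let $S$ be the set of states $x$ that satisfy the final domain for some values of $x_0$, $a$ and the ghosts. It is semialgebraic, and $P\subseteq S\subseteq Q\cap B$.

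Take a solution segment in $Q$ that starts in $S$, and fix witnesses for its first point. Go through the moves in order. Each ghost extends along the whole segment, because its equation is linear with continuous coefficients. Each cut holds along the whole segment, because its terms are nondecreasing there. So the segment stays in $S$. ∎

### 2.1 A Structured Proof Without Ghosts

The skydiver of [4] has the plant
$$\{\mathit{alt}'=v,\ v'=rv^2-g,\ t'=1\ \ \&\ \ \mathit{alt}\ge0\wedge v<0\wedge 0\le t\le\varepsilon\},$$
with $r,g>0$. The diver must keep $v>-b$, where $b>0$ is the terminal speed with an open parachute. The domain has no quick returns: $v<0$ persists, so the altitude only decreases.

With the parachute open, $rb^2=g$. The gap $\Delta=v+b$ then satisfies $\dot\Delta=-r(b-v)\Delta$ and decays toward $0$. The proof in [4] uses a ghost to show that $\Delta$ stays positive. For short periods a nominal suffices.

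1. **State** $\mathit{loop}$. Put $\Delta_0=\mathit{loop}(\Delta)>0$.
2. **Invariant** $\Delta^2\le\Delta_0^2$. The derivative of $\Delta^2$ is $-2r(b-v)\Delta^2\le0$.
3. **Invariant** $\Delta\ge\Delta_0(1-2rbt)$. If $\Delta\le0$, then $\dot\Delta\ge0$. Otherwise $b-v<2b$, and $\Delta\le\Delta_0$ by line 2. In both cases $\dot\Delta\ge-2rb\Delta_0$.
4. **Q.E.D.** by line 3, provided that $2rb\varepsilon<1$.

The error term in line 3 is proportional to $\Delta_0$, so the proof works however small the gap is. We now generalize this to arbitrary polynomials and arbitrary bounded periods.

## 3 Relative Taylor Tubes

Throughout Sections 3 and 4, fix a bounded step and a finite set $\mathcal P\subseteq\mathbb Q[x]$. By compactness there is $T'>T$ such that solutions from $\overline P$ exist on $[0,T']$. For $x_0\in\overline P$ we write $z(s)=\phi_s(x_0)$. The letters $C$ and $L$ denote positive constants that may change from line to line. They depend only on the step and on $\mathcal P$.

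**Jets.** For $p\in\mathcal P$, let $p^{(i)}$ be the $i$th Lie derivative. By Hilbert's basis theorem there are $N_p\ge1$ and polynomials $g_i$ with
$$p^{(N_p)}=\sum_{i<N_p}g_i\,p^{(i)}.$$
The *jet* $u_p=(p,p^{(1)},\dots,p^{(N_p-1)})$ therefore satisfies $\dot u_p=G_p\,u_p$ for a polynomial matrix $G_p$.

Define $\Phi_p(x_0,s)$ by $\partial_s\Phi_p=G_p(z(s))\,\Phi_p$ and $\Phi_p(x_0,0)=I$. Then $u_p(z(s))=\Phi_p(x_0,s)\,u_p(x_0)$. By compactness,
$$C^{-1}|u_p(x_0)|\le|u_p(z(s))|\le C\,|u_p(x_0)|\qquad(0\le s\le T').\tag{1}$$
Fix an integer $m\ge1$ with $m\ge N_p$ for all $p\in\mathcal P$.

**Definition 4 (Shadows).** A state $y$ with clock value $t\in[0,T']$ is an *$\eta$-shadow* of $x_0$ if
$$|y-z(t)|\le\eta t^m\quad\text{and}\quad|u_p(y)-u_p(z(t))|\le\eta t^m\,|u_p(x_0)|\ \text{ for all }p\in\mathcal P.$$

At time $0$, the only shadow of $x_0$ is $x_0$ itself. We will prove by two cuts that the current state is a shadow of the nominal state.

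**Lemma 2 (Approximation).** Let $F(x_0,t)$ be $\phi_t(x_0)$ or $\Phi_p(x_0,t)$, and let $\mu>0$. There is a polynomial $\hat F$ with rational coefficients such that, on $\overline P\times[0,T]$,
$$|F-\hat F|\le\mu t^m\quad\text{and}\quad|\partial_tF-\partial_t\hat F|\le\mu t^m.$$

*Proof.* The function $F$ is part of the flow of a polynomial ODE. Its Taylor coefficients at $t=0$ are therefore rational polynomials in $x_0$. Write
$$\partial_tF=\sum_{j<m}F_j(x_0)\,t^j+t^mR(x_0,t)$$
with $R$ continuous. By the Stone–Weierstrass theorem, replace $R$ by a rational polynomial within $\mu/(1+T)$ of it. Then integrate in $t$, starting from $F(x_0,0)$. ∎

Exponential error bounds are usually proved with a ghost. On a bounded horizon, a polynomial weight does the same job.

**Lemma 3 (Grönwall by one cut).** Suppose that the current domain implies $0\le t\le T$. Let $h\ge0$ be a smooth term that vanishes initially, and let $\lambda\ge0$ be a term in $x_0$. Suppose that, for a rational $L>0$,
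$$\dot h\le L(h+\lambda t^{2m})$$
on the current domain. Then there is a provable cut that implies $h\le L'\lambda t^{2m}$, where $L'$ depends only on $L$ and $T$.

*Proof.* Choose an integer $k\ge L(T+1)$. Put $w=(T+1-t)^k$ and $W=(T+1)^k$. On $[0,T]$ we have $1\le w\le W$ and $\dot w\le-Lw$. The derivative of $wh$ is thus at most $LW\lambda t^{2m}$. So
$$wh\le LW\lambda t^{2m+1}$$
holds by differential induction. It implies the claim with $L'=LWT$. ∎

**Lemma 4 (Tubes).** For every $\eta>0$ there are two cuts with the following properties. They are provable without ghosts from $P(x_0)$ and $0\le t\le T$. Together with these assumptions, they imply that $x$ is an $\eta$-shadow of $x_0$.

*Proof.* Let $\hat X$ and $\hat\Phi_p$ be the polynomials that Lemma 2 gives for $\phi_t$ and $\Phi_p$, with a small rational $\mu$. The constants below do not depend on $\mu$.

*First cut.* Put $e=x-\hat X(x_0,t)$ and $d=\max(1,\deg f)$. Since $\hat X$ is bounded, at every state with $0\le t\le T$ we have
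$$|\dot e|\le|f(x)-f(\hat X)|+|f(\hat X)-\partial_t\hat X|\le L(1+|e|)^{d-1}|e|+L\mu t^m.$$
We cannot yet assume that $x$ is bounded, so we use the saturating term
$$h=1-(1+|e|^2)^{-d}\ \ge\ \frac{|e|^2}{1+|e|^2}.$$
Its derivative is $2d\,(1+|e|^2)^{-d-1}\,e\cdot\dot e$. The inequalities $1+|e|\le2(1+|e|^2)$ and $|e|\mu t^m\le|e|^2+\mu^2t^{2m}$ give
$$\dot h\le L\Big(\frac{|e|^2}{1+|e|^2}+\mu^2t^{2m}\Big)\le L(h+\mu^2t^{2m}).$$
Lemma 3 yields a cut that implies $h\le C\mu^2t^{2m}$. For small $\mu$ this bound is at most $1/2$. Hence $|e|\le C\mu t^m$, and so
$$|x-z(t)|\le C\mu t^m.\tag{2}$$

*Second cut.* For $p\in\mathcal P$, put $e_p=u_p(x)-\hat\Phi_p(x_0,t)\,u_p(x_0)$. Then
$$\dot e_p=G_p(x)\,e_p+\big(G_p(x)\hat\Phi_p-\partial_t\hat\Phi_p\big)\,u_p(x_0).$$
By (2), the current domain confines $x$ to a fixed ball, so $G_p(x)$ is bounded. The matrix in parentheses has norm at most $L\mu t^m$. This follows from (2), Lemma 2 and the identity $G_p(z(t))\Phi_p=\partial_t\Phi_p$.

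Thus $h=|e_p|^2$ satisfies
$$\dot h\le L\big(h+\mu^2|u_p(x_0)|^2\,t^{2m}\big).$$
Apply Lemma 3 to each $p$, and take the conjunction as the second cut. With Lemma 2 it implies
$$|u_p(x)-u_p(z(t))|\le C\mu t^m|u_p(x_0)|.$$
Finally, choose $\mu$ with $C\mu\le\eta$. ∎

We call the conjunction $\Theta(x_0,x)$ of $0\le t\le T$ and these two cuts an *$\eta$-tube*. For a given $x_0$, the states that satisfy it are its *points*. By soundness, $z(t)$ is a point of the tube for each $t\in[0,T]$.

## 4 Signs Along a Tube

A shadow gives $p$ the correct sign unless $p$ is small compared with its jet. We show that this is rare, uniformly in the initial state. We write $\operatorname{len}$ for Lebesgue measure on the line.

**Lemma 5 (Small values).** For every $\theta>0$ there is $c>0$ such that, for all $x_0\in\overline P$, $p\in\mathcal P$ and $t\in(0,T']$,
$$\operatorname{len}\big\{s\in[0,t]:|p(z(s))|<c\,t^m|u_p(x_0)|\big\}\le\theta t.$$

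*Proof.* Write $N=N_p$. Let $q$ be a univariate polynomial of degree less than $N$, and let $\|q\|$ be the largest absolute value of its coefficients.

A subset of $[0,1]$ of measure greater than $\theta$ contains $N$ points at mutual distance at least $\theta/(2N)$. By Lagrange interpolation, there is therefore $c_1>0$, depending only on $\theta$ and $N$, such that
$$\operatorname{len}\{\rho\in[0,1]:|q(\rho)|<c_1\|q\|\}\le\theta.$$

Divide $[0,t]$ into $\ell\ge T'$ intervals of length $\tau=t/\ell\le1$. On the interval that starts at $s_0$, Taylor's theorem gives
$$p(z(s_0+\tau\rho))=q(\rho)+R(\rho),\qquad q(\rho)=\sum_{i<N}\frac{p^{(i)}(z(s_0))\,\tau^i}{i!}\,\rho^i.$$
By (1) and the relation $p^{(N)}=\sum g_ip^{(i)}$,
$$\|q\|\ge C^{-1}\tau^{N-1}|u_p(x_0)|\quad\text{and}\quad|R(\rho)|\le C\tau^N|u_p(x_0)|.$$
Since $\tau\le T'/\ell$, we can fix $\ell$, independently of $x_0$ and $t$, so that $|R|\le c_1\|q\|/2$. Outside a fraction $\theta$ of each interval we then have
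$$|p(z(s))|\ge\frac{c_1}{2C}\,(t/\ell)^{N-1}\,|u_p(x_0)|.$$
As $N-1\le m$ and $t\le T'$, the right side is at least $c\,t^m|u_p(x_0)|$ for a suitable $c>0$. ∎

For a state $y$, let $y(s)$ be the solution through $y$, parameterized by its clock value $s$.

**Lemma 6 (Shadows flow to shadows).** There are $\kappa\in(0,1/2]$ and $C$ with the following property. If $\eta\le1$ and $y$ is an $\eta$-shadow of $x_0$ at time $t\le T$, then $y(s)$ exists and is a $C\eta$-shadow of $x_0$ whenever $|s-t|\le\kappa t$.

*Proof.* All these shadows lie in one ball. Choose $\kappa$ so that $(1+\kappa)T\le T'$, and so that solutions from this ball stay in a larger ball for time $\kappa T$ in both directions.

Grönwall's inequality gives $|y(s)-z(s)|\le C\eta t^m$. The difference $D(s)=u_p(y(s))-u_p(z(s))$ satisfies
$$D'=G_p(y(s))\,D+\big(G_p(y(s))-G_p(z(s))\big)\,u_p(z(s)).$$
Grönwall's inequality and (1) give $|D(s)|\le C\eta t^m|u_p(x_0)|$. Finally, $t\le2s$. ∎

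**Lemma 7 (Sign correspondence).** Let $\delta>0$, and let $\Theta$ be an $\eta$-tube with $\eta$ small enough. Then every $x_0\in P$ has a set $E\subseteq[0,T']$ of exceptional times such that:

1. $\operatorname{len}(E\cap[0,t])\le\delta t$ for all $t\le T'$.
2. If $y$ is a point of the tube at time $t$, and $s\notin E$ satisfies $|s-t|\le\kappa t$, then each $p\in\mathcal P$ has the same sign at $y(s)$ and at $z(s)$.

*Proof.* Take $c$ from Lemma 5 with $\theta=\delta/(1+|\mathcal P|)$. Put
$$E=\big\{s:|p(z(s))|<c\,s^m|u_p(x_0)|\text{ for some }p\in\mathcal P\big\}.$$
Claim 1 follows because $s^m\le t^m$ on $[0,t]$.

Choose $\eta\le1$ with $C\eta<c$, where $C$ is the constant of Lemma 6. In the situation of claim 2,
$$|p(y(s))-p(z(s))|\le C\eta\,s^m|u_p(x_0)|.$$
The right side is either zero or strictly smaller than $|p(z(s))|$. ∎

## 5 Metatheory

### 5.1 Ghost Elimination

**Theorem 1 (Ghost elimination).** For a bounded step whose domain has no quick returns, the following are equivalent.

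1. The step has an invariant proof, with any number of ghosts and cuts.
2. The step has a semialgebraic invariant.
3. The step has a nominal proof with three cuts.

*Proof.* Lemma 1 gives 1 ⇒ 2, and 3 ⇒ 1 is immediate. We prove 2 ⇒ 3.

Let $S$ be an invariant, and let $\sigma$ be as in Definition 2. Let $\mathcal P$ consist of the polynomials in quantifier-free descriptions of $S$ and $Q$. Choose $\delta>0$ with $2\delta\le\kappa$ and $2\delta T<\sigma$. The first two cuts form a tube $\Theta$ as in Lemma 7.

Fix $x_0\in P$. Call a time $\tau>0$ *blocked* if no point of the tube at time $\tau$ lies in $Q$. In particular, all times after $T$ are blocked. Call a time *bad* if some point of the tube at that time lies in $Q\setminus S$. Both conditions are first-order in $x_0$ and the time. No time is both blocked and bad, and time $0$ is not bad.

*Claim: every bad time is preceded by a blocked time.*

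Let $y\in Q$ be a point of the tube at time $t>0$, and suppose that no time in $(0,t]$ is blocked. We must show that $y\in S$.

At each time $s\in(0,t]\setminus E$, some point of the tube lies in $Q$. So $z(s)\in Q$ by Lemma 7. Also $z(0)\in Q$.

By Lemma 7, there is a time $t_1\in[(1-2\delta)t,t]\setminus E$. The set $E\cap[0,T]$ has measure less than $\sigma/2$. Every time in $[0,t_1]$ therefore lies between two times of $\{0\}\cup([0,t_1]\setminus E)$ that are at most $\sigma$ apart. Since $Q$ has no quick returns, $z$ stays in $Q$ on $[0,t_1]$. Hence $z(t_1)\in S$.

Lemma 7 now gives $y(t_1)\in S\subseteq Q$. The segment from $y(t_1)$ to $y$ has duration less than $\sigma$, and both its endpoints are in $Q$. It thus lies in $Q$, and invariance gives $y\in S$. This proves the claim.

*The third cut.* There is a blocked time $\tau$ that precedes all bad times:

- If there are no bad times, take $\tau=T+1$.
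- If there is a least bad time, apply the claim to it.
- Otherwise the bad times, being semialgebraic, contain an interval whose left endpoint is their infimum. Apply the claim to a time in this interval. The resulting blocked time cannot lie in the interval, so it precedes all bad times.

Let the context choose such a constant $\tau$. The current domain $Q\wedge\Theta$ implies $t\ne\tau$. On it, the term $1/(\tau-t)$ is smooth and has a positive derivative. The term is also positive initially. We may therefore cut in $1/(\tau-t)>0$, that is, $t<\tau$.

In the final domain the time is not bad. So $x\in S\subseteq B$. ∎

### 5.2 Completeness Beyond Invariants

Theorem 1 starts from a known invariant. The next theorem constructs a proof from the true behavior of the solutions.

**Theorem 2 (Lasting violations).** Consider a bounded step with any domain $Q$ and with $P\subseteq B$. Suppose that a semialgebraic set $H$ and a number $\sigma>0$ satisfy the following conditions.

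1. No solution of $x'=f(x)$ from $P$ meets $H$ at any time $t\ge0$.
2. Let $y\in Q\setminus B$ have clock value $t>0$ and lie within distance $\sigma$ of $\phi_t(P)$. Then the solution through $y$, as far as it is defined, lies in $H$ throughout $[t,(1+\sigma)t]$ or throughout $[(1-\sigma)t,t]$.

Then the step has a nominal proof with two cuts.

*Proof.* Let $\mathcal P$ consist of the polynomials describing $H$. Decreasing $\sigma$ preserves the hypotheses, so assume $\sigma\le\kappa$. Take a tube from Lemma 7 with $\delta=\sigma/3$ and $\eta T^m\le\sigma$. We show that its points in $Q$ satisfy $B$.

At time $0$ the only point is $x_0\in B$. Suppose that $y\in Q\setminus B$ is a point at time $t>0$. Condition 2 gives an interval of length $\sigma t$ on which $y(s)\in H$. The exceptional times in it have measure at most
$$\delta(1+\sigma)t\le\sigma t/2.$$
So the interval contains a time $s\notin E$. By Lemma 7, $z(s)\in H$, which contradicts condition 1. ∎

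If the solutions keep a positive distance from $Q\setminus B$, the theorem applies with $H=\emptyset$. Its main use needs no such distance.

Say that *violations of $B$ last* if there is $\sigma_0>0$ with this property: the solution through any state outside $B$, as far as it is defined, stays outside $B$ for time $\sigma_0$ forward or for time $\sigma_0$ backward. This holds if the flow preserves $B$. It also holds if the flow preserves $\neg B$, that is, if violations are permanent.

**Corollary 1 (Completeness with timing slack).** Consider a bounded step with domain $0\le t\le\varepsilon\le T$, where $\varepsilon$ is a parameter. Suppose that violations of $B$ last. Suppose also that, for some $\sigma>0$, solutions from $P$ satisfy $B$ while $0\le t\le(1+\sigma)\varepsilon$. Then the step has a nominal proof with two cuts.

*Proof.* We may take $\sigma$ rational. Apply Theorem 2 with $H\equiv\neg B\wedge t\le(1+\sigma)\varepsilon$ and the constant $\min(\sigma,\sigma_0/T,1)$. ∎

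The tube in this proof is built from the polynomials in $B$ and the time bound. No invariant has to be invented. It is enough to try smaller values of $\sigma$ and $\eta$ until the arithmetic closes.

**Examples.** With the skydiver's parachute closed, $rb^2<g$, so a violation $v\le-b$ is permanent. Bound the initial states and parameters. Then *every* first-order guard that maintains $v>-b$ for a slightly longer period has a nominal proof. The open-parachute case falls under Theorem 1. So both cases are provable without ghosts, for every bounded range of periods.

For a smaller example, take $v'=-v$ with a parameter $w$. Let the precondition be $0<3w\le v\le1$ and the postcondition be $w>0\to v>w$. The postcondition is not invariant. At every time, reachable states come arbitrarily close to violating it. Corollary 1 proves it for every rational period below the exact threshold $\ln3$.

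### 5.3 Unbounded Systems

A control loop names a new state in each period. The following rule does the same inside a single ODE. Here $x$ need not contain a clock, $t$ is fresh, and the term $\lambda$ is continuous and positive everywhere.
$$\frac{J\to[\,\mathbf{state}\ \mathit{loop};\ t:=0;\ \{x'=f(x),\,t'=1\ \&\ Q\wedge0\le t\le\mathit{loop}(\lambda)\}\,]\,J}{J\to[x'=f(x)\ \&\ Q]\,J}\quad(\text{slice})$$
The rule is sound. On a solution segment, $\lambda$ has a positive minimum, so the segment divides into finitely many slices.

**Theorem 3 (Completeness for invariants).** For every polynomial ODE there is a term $\lambda$ with the following property. Let $Q$ have no quick returns, and let $J$ be semialgebraic. If $J\to[x'=f(x)\ \&\ Q]J$ is valid, then it follows by one use of slice and a nominal proof with three cuts.

*Proof.* Let $d=\max(1,\deg f)$. For a constant $\rho>0$, substitute $\xi=\rho x$ and $\hat t=t/\rho^{d-1}$. The ODE becomes
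$$\frac{d\xi}{d\hat t}=\rho^df(\xi/\rho),$$
which is polynomial in $(\xi,\rho)$. Choose a rational $T>0$ such that its solutions from $|\xi|\le1$ and $0\le\rho\le1$ exist on $[0,T]$. Define
$$\begin{aligned}
\hat Q&\equiv\ 0<\rho\le1\ \wedge\ \xi/\rho\in Q\ \wedge\ 0\le\hat t\le T,\\
\hat S&\equiv\ \hat Q\ \wedge\ \xi/\rho\in J,\\
\hat P&\equiv\ \hat S\ \wedge\ |\xi|\le1\ \wedge\ \hat t=0.
\end{aligned}$$
The step with precondition $\hat P$, domain $\hat Q$ and postcondition $\hat S$ is bounded, and $\hat S$ is an invariant for it. Its domain has no quick returns, because original durations are at most rescaled durations. Theorem 1 gives a nominal proof.

Put $\lambda=T/(1+|x|^2)^{d-1}$. In that proof, substitute
$$\rho=\mathit{loop}\Big(\frac1{1+|x|^2}\Big),\qquad\xi=\rho x,\qquad\hat t=t/\rho^{d-1}.$$
Initially $|\xi|\le1$, so $\hat P$ holds whenever $J\wedge Q$ does. The substitution multiplies every Lie derivative by the positive constant $\rho^{1-d}$. All premises therefore remain valid, and we obtain a proof of the premise of slice. ∎

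By Lemma 1, slicing thus eliminates ghosts from every invariant proof whose domain has no quick returns, with no boundedness assumption.

### 5.4 Solving for Most Timings

Kaisar's **solve** rule expresses the current state through nominals, but it needs a closed-form solution. Tubes give a substitute for ODEs that have none.

Let $\mathit{ctrl}$ be a deterministic controller that applies one of finitely many polynomial maps $R_i$. The map is selected by first-order guards that partition the state space, and each $R_i$ resets the clock to $0$. Assume that every solution of $x'=f(x)$ exists for time $T$. For a *timing* $\bar t\in[0,T]^k$, define
$$z_0=x_0,\qquad z_j=\phi_{t_j}(\mathit{ctrl}(z_{j-1})).$$

**Theorem 4 (Solving for most timings).** Under these assumptions, let $P$ and $B$ be first-order with $P$ bounded, and let $\delta>0$. There are first-order formulas $B^-(x_0,\bar t)$ and $B^+(x_0,\bar t)$ such that:

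1. For $x_0\in P$, the implications $B^-\to B(z_k)$ and $B(z_k)\to B^+$ are provable with one nominal proof per round.
2. For every $x_0\in P$, the timings that satisfy $B^+\wedge\neg B^-$ form a fraction at most $\delta$ of $[0,T]^k$.

Moreover, for uniformly distributed $\bar t$, the number $\sup_{x_0\in P}\Pr[\neg B(z_k)]$ is computable from the input to any precision.

*Proof.* Let $\mathcal P_k$ consist of the polynomials describing $B$. Going backward, let $\mathcal P_{j-1}$ consist of the polynomials of the guards, together with the entries of $u_p\circ R_i$ for all $p\in\mathcal P_j$ and all $i$.

Let $\Theta_j$ be an $\eta$-tube for $\mathcal P_j$ whose precondition is a ball in the hyperplane $t=0$. Choose these balls successively, independently of all sufficiently small $\eta$. The first contains $\mathit{ctrl}(P)$. Each later one contains the images under $\mathit{ctrl}$ of all points of the previous tube.

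A *chain* for $(x_0,\bar t)$ is a sequence $y_0=x_0,y_1,\dots,y_k$ such that $y_j$ has clock value $t_j$ and $\Theta_j(\mathit{ctrl}(y_{j-1}),y_j)$ holds. Let $B^-$ say that all chains end in $B$, and let $B^+$ say that some chain does. The tube proofs show that the named states of the actual run form a chain. This gives claim 1.

Apply Lemma 5 in each round, and then Fubini's theorem. This gives $c>0$, independent of $\eta$ and $x_0$, such that all but a fraction $\delta$ of the timings satisfy
$$|p(z_j)|\ge c\,|u_p(\mathit{ctrl}(z_{j-1}))|\qquad\text{for }1\le j\le k,\ p\in\mathcal P_j.\tag{3}$$
For such a timing and any chain, we show by induction on $j$ that
$$|y_j-z_j|\le C_j\eta\quad\text{and}\quad|p(y_j)-p(z_j)|\le C_j\eta\,|p(z_j)|\ \text{ for }p\in\mathcal P_j.\tag{4}$$
The constants $C_j$ may depend on $c$, but not on $\eta$, $x_0$ or $\bar t$. We choose $\eta$ so that all $C_j\eta<1$. Then (4) implies that the signs agree.

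The case $j=0$ is trivial. If (4) holds for $j-1$, the controller selects the same map $R_i$ at $y_{j-1}$ and at $z_{j-1}$. Put $w'=R_i(y_{j-1})$ and $w=R_i(z_{j-1})$. Then $|w'-w|\le C\eta$. By the choice of $\mathcal P_{j-1}$, we also have
$$|u_p(w')-u_p(w)|\le C\eta\,|u_p(w)|\qquad(p\in\mathcal P_j).$$
The flow and $\Phi_p$ are Lipschitz on the ball, and $y_j$ is an $\eta$-shadow of $w'$. Hence
$$|y_j-z_j|\le C\eta\quad\text{and}\quad|u_p(y_j)-u_p(z_j)|\le C\eta\,|u_p(w)|.$$
Together with (3), this gives (4) for $j$. At $j=k$, all chains agree with $z_k$ on $B$. This proves claim 2.

For computability, enumerate candidate balls and tubes, and keep those whose premises hold. Each choice brackets the probability between the relative volumes of two semialgebraic families of subsets of the cube.

One can compute a bound $\nu$ on the number of intervals in which these sets meet any axis-parallel line. Replace integration by averaging over $\ell$ equally spaced points, one coordinate at a time. This changes each relative volume by at most $k\nu/\ell$. The resulting grid counts are first-order in $x_0$, so their maxima over $P$ are computable. Search over tubes and grids until the upper and lower bounds are close enough. By claim 2, the search ends. ∎

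For example, let $k=1$, let the controller only reset the clock, and let violations be permanent. The worst-case probability is then $1-T^*/T$, where $T^*$ is the supremum of the safe periods in $[0,T]$ (or $0$ if there are none). So $T^*$ is computable, with no robustness assumption on $P$ or $B$.

### 5.5 Limits

**Proposition 1.**

1. Without slicing, the time bound in Theorem 1 cannot be dropped.
2. In Corollary 1, neither the timing slack nor the assumption that violations last can be dropped, even if ghosts are allowed.

*Proof.* For claim 1, consider
$$v=1\wedge t=0\to[v'=-v,\,t'=1\ \&\ t\ge0]\,v>0.$$
The ghost $\omega'=\omega/2$ with the cut $v\omega^2=1$ proves it, as in [17].

Suppose that it had a nominal proof, and fix values for the constants. Strengthen each inequality $h\ge0$ or $h>0$ to $h\ge\mathit{loop}(h)$. Each term is continuous on the preceding domain. By induction, the strengthened cuts therefore define a closed semialgebraic set $Z$, possibly with real coefficients. This set contains the curve $v=e^{-t}$ for $t\ge0$, and it implies $v>0$.

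By cell decomposition, some region $\{t>t_0,\ 0<v<t^{-k}\}$ is either contained in $Z$ or disjoint from it. The curve enters this region, so the region is contained in $Z$. As $Z$ is closed, it has a point with $v=0$, a contradiction.

For claim 2, take $v'=q'(t)\,v$ for a polynomial $q$, with initial value $v=1$ and period $1$. The solution is $v=e^{q(t)}$.

- For $q=t(1-t)$, let $B\equiv v\ge1\vee t\le\frac12$. The step is valid, and violations are permanent.
- For $q=t(1-t)^2$, let $B\equiv v\ge1$. The step is valid for every period.

Suppose that either step had an invariant $S$. The curve $v=e^{q(t)}$ is analytic and not algebraic. For $0\le t\le1$, it therefore meets the boundary of $S$ in the $(t,v)$-plane only finitely often. So one of its points with $0<t<1$ is interior to $S$.

Flowing a neighborhood of that point to time $1$ shows that $S$ contains states with $t=1$ and $v<1$. These violate $B$. By Lemma 1, neither step has an invariant proof. ∎

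## 6 Related Work

Nominal terms, the invariant rules and the skydiver come from Bohrer and Platzer [4], who later extended Kaisar to adversarial systems [5]. Relations between the states at consecutive sampling times also underlie timed relational abstraction [22]. Our contribution is to determine what such relations prove under differential induction.

Platzer [17] showed that ghosts add deductive power. Proposition 1 adapts his example to nominals, and Theorems 1 and 3 show how to recover that power without ghosts. Semialgebraic invariance is decidable [14]. It is completely axiomatized using ghosts, existence, uniqueness and real induction [20]; see also [8]. Theorem 3 replaces these four principles by slicing. It does not subsume [20], which allows arbitrary domains and Noetherian functions.

A second line of completeness results concerns robust properties. Platzer and Qian [18] treat open properties of compact initial value problems. Certifying polynomial approximations of the flow inside dL, as our first cut does, follows their approach. Further work develops robustness for differential equations [19] and for hybrid reachability [1]. Ratschan [21] proves converse theorems for robust safety. To our knowledge, no earlier completeness theorem for dL needs only slack in time, as Corollary 1 does.

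Taylor models [2] are the basis of reachability tools such as Flow\* [6]. Our tubes apply them to jets of polynomials and scale the remainder by the initial jet. The finite relation among Lie derivatives is well known [12, 14, 15, 20]. Controlling an analytic family by finitely many of its Taylor coefficients, as in Lemma 5, is the idea behind Bernstein inequalities for Bautin ideals [9]. We claim neither ingredient as new.

The $\delta$-decision procedures of Gao, Avigad and Clarke [11] perturb the atoms of a formula. Theorem 4 keeps all atoms and guards exact and gives up a small set of timings instead. Perturbing time has a precedent in robust timed automata [13]. Exact bounded-time questions are much harder: even for linear ODEs, the known decision procedure for the existence of a zero assumes Schanuel's conjecture [7].

## 7 Conclusion

For bounded steps whose domains have no quick returns, historical reference gives differential induction the full power of semialgebraic invariants, and hence of differential ghosts. The same construction proves time-triggered properties with lasting violations whenever they hold with some slack in the period. It needs no margin in space.

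Two limitations remain. Our ghost elimination theorems do not cover domains with quick returns, such as a round obstacle that solutions can graze. We also give no useful bounds on the degrees of the tubes. The skydiver's proof for short periods needs only first-order accuracy in time, and it remains to be seen how often low orders suffice in practice.
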